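# Privacy-preserving Nash Equilibrium Synthesis with Few Avoidable Stops: The Optimal Exponent for Local Secrets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probine, Kulkarni and Topcu gave a two-player protocol that synthesizes a Nash equilibrium of a game on a graph while hiding a secret about each player's preferences. Players may stop that protocol, and its guarantee does not limit how often they do. We determine, up to lower-order terms in the exponent, how much stopping this notion of privacy forces on deterministic protocols. Fix the number $n\ge2$ of players, and let $N$ be the number of preorders on $m$ outcomes. For large $m$ and secrets that depend on $o(m)$ outcomes, we give a private four-round protocol that returns an equilibrium whenever any private protocol could, unless some player holds one of $N^{1-1/n+o(1)}$ explicit preorders. It runs in polynomial time when the secrets are conjunctions of comparisons. We prove that the exponent $1-1/n$ is optimal in the worst case, whereas the earlier protocol has exponent $1$. For single-comparison secrets and large $m$, we also characterize the games in which a private protocol can always return an equilibrium. As in the earlier work, privacy is logical rather than statistical. Our four-round protocol stops, rather than certifying nonexistence, when there is no equilibrium.

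## I. Introduction

Agents that share an environment need strategies from which none of them wants to deviate. Computing such strategies requires information about preferences, which the agents may wish to keep to themselves.

Probine, Kulkarni and Topcu [1] study this conflict in turn-based games on graphs with partially ordered temporal goals. Their main theorem [1, Thm. 3] gives a two-player protocol with two properties. If nobody sends $\mathsf{STOP}$, the protocol solves the synthesis problem. In every case, a player's messages are consistent with both truth values of a given secret.

A protocol that always stops also has these two properties, and [1] measures the frequency of stopping only by experiment. Some stopping is necessary, because an equilibrium can itself expose a secret. We therefore count only avoidable failures. A preference profile is *feasible* if some private protocol, possibly designed for that profile alone, returns an equilibrium on it. The *loss* of a protocol is the number of preorders per player that must be excluded before it succeeds on all remaining feasible profiles.

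We keep the communication model and the privacy definition of [1], extended to a fixed number $n\ge2$ of players. Let $N$ be the number of preorders on the $m$ outcomes. For large $m$, our contributions are as follows.

- For secrets that depend on $k=o(m)$ outcomes, we give a private protocol with loss at most $N^{1-1/n+o(1)}$. It also hides every other property of $k$ outcomes, except for what follows from the player's approval of the proposed equilibrium (Theorem 1).
- For single-comparison secrets, we show that one private protocol can return an equilibrium on all profiles exactly when every profile is feasible. This protocol need not be efficient (Theorem 2).
- We construct games in which every private protocol has loss at least $N^{1-1/n-o(1)}$ (Theorem 3).
- We show that the protocol of [1] has worst-case loss $N^{1-o(1)}$ (Proposition 2).

For two players, the worst-case loss thus falls from $N^{1-o(1)}$ to the optimal $N^{1/2+o(1)}$.

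### Related Work

**Preferences and games.** Equilibria of graph games are commonly built from a nominal path and punishment strategies [2], [3]. Games with commonly known partial or automatic preferences are studied in [4], [5]. Lemma 1 below is an $n$-player form of the construction in [1, Thms. 1 and 2].

**Privacy and refusals.** Work on database inference control recognizes that a refusal can itself leak a secret [6], [7]. In [1], dummy preorders make $\mathsf{STOP}$ ambiguous. Our decoys extend that idea from one message to whole transcripts. Privacy has been analyzed through the rectangles of a protocol in [8], [9], where the protocol must answer on every input. Our lower bound adapts the fooling-set method [10] to protocols that may stop. We know of no earlier bound on avoidable stopping in the model of [1].

**Encoding partial orders.** Kleitman and Rothschild proved that $\log_2N=(1+o(1))m^2/4$ [11]. Encodings of this length appear in [12], [13]. We need one in which each upper closure can be sent separately. Lemma 2 provides it, following the container method [14]–[16], which has also been applied to partial orders [17]. We give a direct proof to obtain a polynomial-time algorithm.

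## II. Preliminaries

### A. Interaction Model

We work directly with the product of the arena and the semi-automaton that tracks the temporal goals [1, Def. 7]. The automaton states form the set $Q$ of *outcomes*, and $m=|Q|$.

**Definition 1.** A *game* is a finite directed graph with vertex set $V$, a partition $V=V_1\cup\dots\cup V_n$, an initial vertex $v_0$, and a labeling $\lambda:V\to Q$. At $v\in V_i$, player $i$ either moves to a successor or terminates the play with outcome $\lambda(v)$.

Every such game arises as a product, by letting the automaton remember the last label. We allow sinks; giving them self-loops changes nothing below.

**Strategies.** A strategy maps histories to choices. A strategy of player $i$ is *proper* if every infinite play consistent with it visits $V_i$ finitely often. As in [1], players use only proper strategies, so a strategy profile $\pi$ produces a terminating play.

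Let $D_i(\pi)$ be the set of outcomes of terminating plays consistent with the strategies of all players other than $i$. Player $i$ can obtain any of these with a proper strategy, by following the relevant play and terminating everywhere else.

### B. Preference Modeling

Player $i$ holds a private preorder $E_i$ on $Q$. We write $\succ_E$ for the strict part of $E$, and call
$$q^\uparrow_E=\{b\in Q: b\succ_E q\}$$
the *row* of $q$. The *discrete* preorder relates no two distinct outcomes.

## III. Problem Formulation

**Nash equilibrium.** A *proposal* is a pair $(q,X)$ with $X\subseteq Q\setminus\{q\}$. A preorder $E$ *accepts* it if $q^\uparrow_E\subseteq X$. A strategy profile $\pi$ with outcome $q$ makes the proposal
$$p_i(\pi)=(q,\;Q\setminus D_i(\pi))$$
to player $i$. It is a Nash equilibrium (NE) exactly when $E_i$ accepts $p_i(\pi)$ for every $i$.

**Secrets.** The secret $\mathfrak U_i$ of player $i$ is a publicly known, nonempty, proper subset of the preorders. The player wants to hide whether $E_i\in\mathfrak U_i$. The secret is *$k$-local* if membership depends only on the restriction of the preorder to a fixed set of at most $k$ outcomes. The single comparison $\mathfrak U_{xy}=\{E:x\succ_Ey\}$ is 2-local, and a conjunction of $j$ comparisons is $2j$-local.

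**Privacy.** Protocols are deterministic. A mediator chooses the next player and query from the transcript so far. A player's reply depends on the player's preorder and on the queries that player has received. A run ends after finitely many steps, either at the first $\mathsf{STOP}$ or with an output.

**Definition 2** (after [1, Def. 6]). A protocol is *private* if the following hold.

1. In a run without $\mathsf{STOP}$, the mediator returns an NE or correctly declares that there is none.
2. For every player $i$, query sequence and preorder $E$, some member of $\mathfrak U_i$ and some member of $\mathfrak U_i^c$ give the same replies as $E$.

A preference profile produces a given transcript exactly when each $E_i$ gives the recorded replies to the recorded queries. These profiles therefore form a product set, called a *rectangle*. For a private protocol, the $i$th factor of every nonempty rectangle meets both $\mathfrak U_i$ and $\mathfrak U_i^c$.

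**Definition 3.** Fix a game and secrets. A profile $(E_1,\dots,E_n)$ is *feasible* if some private protocol returns an NE on it. The *loss* of a protocol is the least $\beta$ for which there are sets $\mathcal B_1,\dots,\mathcal B_n$, each of at most $\beta$ preorders, such that the protocol returns an NE on every feasible profile with $E_i\notin\mathcal B_i$ for all $i$.

The loss is at most $N$. A protocol with loss $\beta$ fails avoidably on at most a fraction $n\beta/N$ of all profiles.

**Problem 1.** Design a private protocol whose loss is as small as possible.

Throughout, $n\ge2$ is fixed, and asymptotic notation refers to $m\to\infty$.

## IV. Nash Equilibrium Synthesis

### A. Equilibria That Can Be Announced

A proposal is *safe for $i$* if both a member of $\mathfrak U_i$ and a member of $\mathfrak U_i^c$ accept it. An NE $\pi$ is *safe* if $p_i(\pi)$ is safe for $i$ for every $i$.

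**Proposition 1.** For $k$-local secrets with $m\ge k+2$, a profile is feasible if and only if it has a safe NE.

*Proof sketch:* A returned NE is valid on the whole rectangle. Conversely, a protocol can be built around one safe NE. Complete proofs of all statements are in the appendix. $\square$

Privacy is symmetric in $\mathfrak U_i$ and $\mathfrak U_i^c$, so we assume that the discrete preorder lies in $\mathfrak U_i^c$. We represent the secret by a list $\mathcal G_i\subseteq\mathfrak U_i$ such that every member of $\mathfrak U_i$ has all the strict preferences of some $G\in\mathcal G_i$. The discrete preorder accepts every proposal. Hence a proposal is safe for $i$ exactly when some $G\in\mathcal G_i$ accepts it.

For a conjunction of comparisons, the list needs one element, their reflexive transitive closure. For a general $k$-local secret, we can list the at most $2^{k^2}$ members that relate distinct outcomes only within the $k$ relevant ones. For $\mathfrak U_{xy}$, we obtain
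$$p_i(\pi)\text{ is unsafe}\iff \pi\text{ has outcome }y\text{ and }x\in D_i(\pi).\tag{1}$$

### B. Computing Safe Equilibria

**Lemma 1.** Given proposals $(q,X_1),\dots,(q,X_n)$, one can decide in polynomial time whether some $\pi$ has outcome $q$ and $D_i(\pi)\cap X_i=\emptyset$ for all $i$. If so, one can compute such a $\pi$, and the sets $D_i(\pi)$, in polynomial time.

*Proof sketch:* We search for a path along which each player $i$ can be kept away from $X_i$. $\square$

Let $\mathrm{Test}(q)$ be the procedure that applies Lemma 1 with
$$X_i=q^\uparrow_{E_i}\cup q^\uparrow_{G_i}$$
for every $(G_1,\dots,G_n)\in\mathcal G_1\times\dots\times\mathcal G_n$. It finds a safe NE with outcome $q$ if and only if one exists. Its only private inputs are the $n$ rows of $q$.

## V. Privacy Preservation Methods

We first make the number of possible reply sequences much smaller than $N$. We then reserve, for each reply sequence, a family of preorders that produce it.

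### A. Shortening the Replies

**Lemma 2.** Every preorder $E$ has a *summary* of $\ell_1=O(m^{3/2}\log^2m)$ bits that determines

- a set $F\subseteq Q^2$ with $|F|\le m^2/4$, and
- the truth value of $a\prec_Eb$ for every $(a,b)\notin F$.

Summaries can be computed and decoded in polynomial time.

*Proof sketch:* While more than $m^2/4$ pairs are undecided, they form many triangles. Naming a few outcomes then decides many pairs. $\square$

Given the summary, sending the row of $q$ costs one bit for each pair $(q,b)\in F$. The player who runs $\mathrm{Test}(q)$ need not send that row unless the test succeeds. We divide this saving among the players.

**Lemma 3.** Given sets $F_1,\dots,F_n\subseteq Q^2$ of size at most $m^2/4$, one can compute in polynomial time a partition $Q=Q_1\cup\dots\cup Q_n$ such that each $F_i$ contains at most
$$\ell_2=\lfloor(1-1/n)m^2/4\rfloor+m$$
pairs $(q,b)$ with $q\notin Q_i$.

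*Proof sketch:* We use the round-robin rule familiar from fair division. $\square$

### B. Decoy Preorders

**Lemma 4.** Let $1\le r<m/2$ and $\ell\le(m-r-2)^2/4$. To each string $s\in\{0,1\}^\ell$, set $K$ of $r$ outcomes, and preorder $R$ on $K$, one can assign a preorder $\Xi(s,K,R)$ with the following properties.

1. It restricts to $R$ on $K$, and relates no outcome in $K$ to an outcome outside $K$.
2. The assignment is injective, and its image can be recognized and inverted in polynomial time.

The image has at most $2^{\ell+m+r^2}$ elements.

*Proof sketch:* We write $s$ into a two-level order on $Q\setminus K$. $\square$

We call these preorders *decoys*, and all others *ordinary*. A preorder that is total, or that has a least or a greatest outcome, is always ordinary.

### C. The Protocol

For $k$-local secrets, we apply Lemma 4 with $r=k+1$ and $\ell=\ell_1+\ell_2+\ell_3+1$, where $\ell_3=2m$.

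---

**Algorithm 1.** Synthesis with decoys. Rounds 1–4 describe the mediator and the ordinary players.

1. Each player $i$ sends the summary of $E_i$. The mediator decodes $F_i$ and applies Lemma 3.
2. The mediator sends $Q_i$ to player $i$. The player sends the truth values of $q\prec_{E_i}b$ for all $(q,b)\in F_i$ with $q\notin Q_i$.
3. The mediator sends player $i$ the other players' rows of all $q\in Q_i$. The player reports the first $q\in Q_i$ for which $\mathrm{Test}(q)$ succeeds, together with $q^\uparrow_{E_i}$, or reports that there is none.
4. The mediator runs $\mathrm{Test}(q)$ for the first reported $q$. If this yields $\pi$, it sends $p_i(\pi)$ to each player $i$. Otherwise it sends an empty query. Player $i$ replies $\mathsf{OK}$ if the query is a proposal that is safe for $i$ and accepted by $E_i$, and $\mathsf{STOP}$ otherwise. If all players reply $\mathsf{OK}$, the mediator returns $\pi$.

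**Decoys.** A player holding $\Xi(s,K,R)$ splits $s$ into blocks $s_1,s_2,s_3,f$ of lengths $\ell_1,\ell_2,\ell_3,1$. In round $j\le3$, the player sends $s_j$. In round 4, the player sends $\mathsf{STOP}$ if $f=0$. If $f=1$, the player applies the ordinary rule to the true preorder $\Xi(s,K,R)$.

---

To define replies on arbitrary query sequences, a player treats the $j$th query as round $j$. For $j\le3$, an ordinary reply is padded to exactly $\ell_j$ bits. It is all zeros if the query is malformed or the answer does not fit. Queries after the fourth receive $\mathsf{STOP}$. The mediator replaces any reply it cannot parse by a fixed well-formed one.

**Theorem 1.** Fix $n\ge2$. Let $m$ be sufficiently large, and let the secrets be $k$-local with $k\le m/(3n)$. For every game, Algorithm 1 has the following properties.

1. It is private, and runs in time polynomial in $m$, $|V|$ and the lengths of the lists $\mathcal G_i$.
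2. It returns an NE on every feasible profile of ordinary preorders. Its loss is at most
$$2^{(1-1/n)m^2/4+k^2+O(m^{3/2}\log^2m)},$$
which is $N^{1-1/n+o(1)}$ when $k=o(m)$.
3. Fix a player, a query sequence, and preorders $E$ and $E'$. If $E$ replies $\mathsf{OK}$ to a proposal, assume that $E'$ accepts this proposal. Then, for every set $K$ of at most $k$ outcomes, some preorder agrees with $E'$ on $K$ and gives the same replies as $E$.

*Proof sketch:* Round 4 makes the output correct, and rounds 1–3 test every outcome. For part 3, we take a decoy that stores the replies of $E$ and copies $E'$ on $K$ and the proposed outcome. $\square$

On runs that return $\pi$, the assumption in part 3 cannot be dropped for any correct protocol, since every preorder consistent with the transcript must accept $p_i(\pi)$.

### D. Removing STOP

If every profile is feasible, the decoys can be served as well.

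**Theorem 2.** Fix $n\ge2$. Let $m$ be sufficiently large, and let each secret be a single comparison $\mathfrak U_{x_iy_i}$. A game admits a private protocol that returns an NE on every profile if and only if every profile has a safe NE.

*Proof sketch:* We arrange decoys in pairs that differ only in the secret. A decoy that can no longer follow its stored replies names its pair, and the search restarts. We do not claim polynomial time. $\square$

## VI. Limits on Permissiveness

### A. A Matching Lower Bound

**Theorem 3.** Fix $n\ge2$. For every sufficiently large $m$, there is an acyclic game with $m$ outcomes and $m^{O(1)}$ vertices in which, when all players have the secret $\mathfrak U_{xy}$, every private protocol has loss at least $N^{1-1/n-o(1)}$.

*Proof sketch:* We encode the elements of a group of order $N^{1-o(1)}$ as preferences, so that the infeasible tuples are those with sum zero. If the loss is small, most of these tuples need distinct rectangles. Each such rectangle must contain a point of $\mathcal B_1\times\dots\times\mathcal B_n$. $\square$

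### B. Comparison with Winning-Region Sharing

The protocol of [1] queries the outcomes in a fixed order. For an outcome $q$, a player either stops or sends the set of vertices from which the player cannot force an outcome preferred to $q$. Its implementation for general games, *upper-closure privacy*, stops whenever the rows of the queried outcomes determine the secret.

**Proposition 2.** Let $n=2$ and $m\ge4$, and let the secret be $\mathfrak U_{xy}$.

1. There is a game in which every private implementation of the protocol of [1], with any query order, has loss at least $N^{1-o(1)}$.
2. With upper-closure privacy, that protocol has loss $N$ in some game, and never certifies nonexistence in any game.

*Proof sketch:* The first reply can expose an entire row, and the row of $y$ always determines the secret. $\square$

## VII. Conclusion

For a fixed number $n$ of players and secrets on $o(m)$ outcomes, the smallest worst-case loss of a private protocol is $N^{1-1/n+o(1)}$, and four rounds attain it.

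Three limitations remain. The results are asymptotic, and we have not optimized the threshold on $m$. Definition 2 rules out logical deduction by an observer who considers every preorder possible, but it does not bound posterior probabilities. Finally, Algorithm 1 issues no certificates of nonexistence, and we leave open how often a private protocol can issue them.

## Appendix

### A. Nash Synthesis Proofs

**Proof of Proposition 1.** Suppose a private protocol returns $\pi$. It returns $\pi$ on the whole rectangle, so every member of the $i$th factor accepts $p_i(\pi)$. This factor meets both sides of the secret, so $\pi$ is safe.

Conversely, let $\pi$ be a safe NE for $(E_1,\dots,E_n)$. For each $i$, choose a preorder $E_i'$ that accepts $p_i(\pi)$ and lies on the other side of the secret from $E_i$. Player $i$ answers every query with $\mathsf{OK}$ when holding $E_i$ or $E_i'$, and with $\mathsf{STOP}$ otherwise. The mediator queries each player once and returns $\pi$ if nobody stops.

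The output is correct, and $\mathsf{OK}$ occurs on both sides of each secret. Each side has at least four members, because we may vary the preorder on two irrelevant outcomes while keeping them unrelated to the rest. So $\mathsf{STOP}$ also occurs on both sides. $\blacksquare$

**Proof of Lemma 1.** Fix $i$ and put $L^0=\emptyset$. Let $L^{j+1}$ consist of

- the vertices $v\notin V_i$ such that $\lambda(v)\notin X_i$ or some successor of $v$ lies in $L^j$;
- the vertices $v\in V_i$ such that every $u$ reachable from $v$ inside $V_i$, including $v$, has $\lambda(u)\notin X_i$ and has all its successors in $V_i\cup L^j$.

The sequence increases and stabilizes within $|V|$ steps at a set $L_i$. The *rank* of $v\in L_i$ is the least $j$ with $v\in L^j$. We claim that the required $\pi$ exists if and only if $\bigcap_iL_i$ contains a path from $v_0$ to a vertex labeled $q$. This condition can be checked in polynomial time.

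*Necessity.* Suppose the play of $\pi$ visits a vertex outside $L_i$. Outside $L_i$, every vertex of another player has its label in $X_i$ and has no successor in $L_i$. From a vertex of $V_i\setminus L_i$, player $i$ can walk inside $V_i$ and then either terminate in $X_i$ or move to a vertex outside $V_i\cup L_i$.

Let player $i$ do this repeatedly from that visit on. If the resulting play were infinite, it would visit the vertices of some other player infinitely often, contradicting properness. So it terminates, and its outcome lies in $D_i(\pi)\cap X_i$.

*Sufficiency.* We define a memoryless punishment of player $i$. At $v\in L_i\setminus V_i$, the owner terminates if $\lambda(v)\notin X_i$, and otherwise moves to a successor of smaller rank. Outside $L_i$, the owner terminates.

A play that starts in $L_i$ and follows this rule stays in $L_i$ and cannot terminate in $X_i$. Moves of player $i$ do not increase the rank, and all other moves decrease it. So the other players make fewer than $|V|$ moves.

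Take a simple path as in the claim. Under $\pi$, the players follow it and terminate at its end. If player $i$ departs from it first, the others punish $i$, and the strategy of $i$ terminates at its next turn. In addition, any player who has already made $2|V|$ moves terminates.

The last rule makes every strategy proper. When only $i$ deviates, it never applies to the other players. The departure occurs at a vertex of $L_i$, so $D_i(\pi)\cap X_i=\emptyset$. A graph search along the path and the memoryless punishment computes $D_i(\pi)$. $\blacksquare$

### B. Privacy Proofs

**Proof of Lemma 2.** Write $\prec$ for $\prec_E$ and put $t=\lceil\sqrt m\rceil$. We first record a linear order $<$ that extends $\prec$, using $O(m\log m)$ bits. The undecided pairs are then $F=\{(a,b):a<b\}$. While $\xi=|F|-m^2/4$ is positive, we perform the following step.

View $F$ as an undirected graph with $\Delta$ triangles. An edge $ab$ lies in at least $\deg a+\deg b-m$ triangles. The standard Cauchy–Schwarz estimate gives
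$$3\Delta\ \ge\ \sum_a(\deg a)^2-m|F|\ \ge\ \frac{4|F|}{m}\,\xi\ \ge\ m\xi .$$
So some outcome is the middle element, under $<$, of at least $\xi/3$ triangles. Let $v$ be the first such outcome, and put
$$\Gamma=\{(a,b)\in F:(a,v),(v,b)\in F\},\qquad d=\frac{\xi}{6m}.$$
Let $A$ be the set of $a$ that occur in at least $d$ pairs $(a,b)\in\Gamma$. From $2dm\le|\Gamma|\le m|A|+md$ we get $|A|\ge d$. The decoder knows $F$, so it can compute $v$, $\Gamma$ and $A$. We record which of two cases holds.

*Case 1: fewer than $t$ elements $a\in A$ satisfy $a\prec v$.* We record them all. This decides $(a,v)$ for every $a\in A$, and hence at least $d$ pairs of $F$. We give the step weight $\omega=t$.

*Case 2: at least $t$ elements do.* We record a set $T$ of $t$ of them. Let $B$ be the set of $b$ such that $(a,b)\in\Gamma$ for at least $dt/(2m)$ elements $a\in T$. Counting the pairs of $\Gamma$ that start in $T$ gives $td\le t|B|+dt/2$, so $|B|\ge d/2$.

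We also record $Y=\{b\in B:v\prec b\}$. This decides $(v,b)$ for all $b\in B$. By transitivity, it also decides every pair in $\Gamma\cap(T\times Y)$. Since $t^2\ge m$, the number of pairs decided is at least
$$\frac d2+|Y|\frac{dt}{2m}\ \ge\ (t+|Y|)\frac{d}{2t}.$$
We give the step weight $\omega=t+|Y|$.

In both cases, we delete the decided pairs from $F$. A step of weight $\omega$ uses $O(\omega\log m)$ bits and replaces $\xi$ by at most
$$\xi-\frac{\omega d}{2t}=\xi\Big(1-\frac{\omega}{12mt}\Big)\le\xi\, e^{-\omega/(12mt)}.$$
Initially $\xi\le m^2/4$, and before the last step $\xi\ge1/4$. The steps before the last thus have total weight at most $24mt\ln m$, and the last has weight at most $2m$. This proves the length bound. Every step takes polynomial time and deletes at least one pair. $\blacksquare$

**Proof of Lemma 3.** Let $c_i(q)\le m$ be the number of pairs $(q,b)\in F_i$. We cycle through the players, each time assigning to $Q_i$ an unassigned outcome of largest $c_i$.

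An outcome assigned to $i$ has $c_i$-value at least that of each of the next $n-1$ assigned outcomes. At most $n-1$ outcomes precede the first turn of $i$. Hence
$$|F_i|\le n\sum_{q\in Q_i}c_i(q)+(n-1)m .$$
It follows that $\sum_{q\notin Q_i}c_i(q)\le(1-1/n)|F_i|+m$. $\blacksquare$

**Proof of Lemma 4.** Using a fixed ordering of $Q$, split $Q\setminus K$ into a lower and an upper part whose sizes differ by at most one. Place the first lower element below all upper elements, and the first upper element above all lower elements.

There remain $\lfloor(m-r-2)^2/4\rfloor\ge\ell$ pairs of a lower and an upper element. In the $j$th pair, place the lower element below the upper one exactly when $j\le\ell$ and the $j$th bit of $s$ is 1. A two-level relation is transitive. Let $\Xi(s,K,R)$ be the disjoint union of this order and $R$.

In the comparability graph, $Q\setminus K$ is the unique component with more than $m/2$ elements. We can therefore read off $K$, then $R$ and $s$, and test membership in the image by re-encoding. There are at most $2^m$ choices of $K$ and $2^{r^2}$ choices of $R$. $\blacksquare$

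**Proof of Theorem 1.** Since $k\le m/(3n)$, for large $m$ we have $r<m/2$ and
$$\frac{(m-r-2)^2}{4}\ \ge\ \Big(1-\frac{2}{3n}\Big)\frac{m^2}{4}-\frac{3m}{2}\ \ge\ \ell .$$
So Lemma 4 applies. The running time follows from Lemmas 1–4.

*Correctness.* If nobody stops, each player $i$ has replied $\mathsf{OK}$ to $p_i(\pi)$. Ordinary players and decoys both do so only if their true preorder accepts the proposal. So $\pi$ is an NE.

*Part 2.* Suppose all preorders are ordinary and the profile is feasible. By Proposition 1, it has a safe NE. Let its outcome lie in $Q_j$.

By Lemma 3, the answers in round 2 fit in $\ell_2$ bits. After that round, the mediator knows $q^\uparrow_{E_i}$ for every $i$ and every $q\notin Q_i$. All tests in round 3 therefore use the true rows, and at least player $j$ reports an outcome. The mediator then knows all $n$ rows of the first reported outcome, so it finds a safe NE, and all players reply $\mathsf{OK}$.

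The loss is thus at most the number of decoys, which is at most $2^{\ell+m+(k+1)^2}$. The form in terms of $N$ follows from [11].

*Part 3.* Let $s_1,s_2,s_3$ be the first three replies of $E$, completed arbitrarily if there are fewer queries.

Suppose $E$ does not reply $\mathsf{OK}$. Put $f=0$ and choose $K'\supseteq K$ of size $k+1$. The decoy
$$\tilde E=\Xi\big(s_1s_2s_3f,\ K',\ E'|_{K'}\big)$$
agrees with $E'$ on $K$ and gives the same replies as $E$.

Suppose instead that $E$ replies $\mathsf{OK}$ to $(q,X)$, which is then safe. Put $f=1$, choose $K'\supseteq K\cup\{q\}$ of size $k+1$, and define $\tilde E$ by the same formula. By Lemma 4,
$$q^\uparrow_{\tilde E}=q^\uparrow_{E'}\cap K'\subseteq X .$$
So $\tilde E$ also replies $\mathsf{OK}$, and all its replies match those of $E$.

*Privacy.* Let $K$ be the set on which $\mathfrak U_i$ depends. If $E$ replies $\mathsf{OK}$, the proposal is safe, so each side of the secret contains some $E'$ that accepts it. Otherwise, take any $E'$ on each side. For each of the two choices, part 3 gives a preorder on the same side as $E'$ with the same replies as $E$. $\blacksquare$

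**Proof of Theorem 2.** Necessity follows from Proposition 1. For sufficiency, we modify Algorithm 1.

*Ordinary players.* Rounds 1 and 2 are followed by up to $n+1$ *passes*, each consisting of rounds 3 and 4. In round 4, the reply $\mathsf{STOP}$ is replaced by $\mathsf{NO}$, which does not end the run. All preorders answer queries beyond this schedule with a fixed symbol. An ordinary player's replies form a string of length
$$\ell'=\ell_1+\ell_2+(n+1)(\ell_3+1).$$
For large $m$, Lemma 4 applies with $\ell'$ and $r=n+3$.

*Decoys.* The decoys of player $i$ are now only the preorders $\Xi(s,K,R)$ in which $x_i,y_i\in K$, and $R$ is either discrete or has $x_i\succ y_i$ as its only nontrivial relation. All other preorders are ordinary.

Call the two decoys with the same $(s,K)$ *twins*. Twins lie on opposite sides of the secret. They accept the same safe proposals, since their rows differ only in whether $x_i$ lies in the row of $y_i$, and a safe proposal $(y_i,X)$ has $x_i\in X$.

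A decoy sends the next block of $s$ provided that

- (a) some ordinary preorder gives the same replies, including this block, to the queries received so far; and
- (b) if the block is $\mathsf{OK}$, the decoy accepts the proposal.

The first time a condition fails, the decoy *discloses*: it sends $(s,K)$ as a specially marked message, and repeats this message for the rest of the schedule. Under (a), an $\mathsf{OK}$ always answers a safe proposal. Hence twins give identical replies to every query sequence.

*Mediator.* Once a player has disclosed, the mediator uses the rows of the twin with $x_i\succ y_i$, and performs that player's tests itself. For a disclosure in round 1, it uses $F_i=\emptyset$ in Lemma 3. It returns the strategy profile found in the first pass in which nobody discloses for the first time. Such a pass exists, because there are $n$ players and $n+1$ passes.

*Correctness.* Consider the end of that pass. For a disclosed player, let $E_i^*$ be the twin that the mediator uses. For any other player, let $E_i^*$ be an ordinary preorder that gives the same replies so far. It exists by (a), or because $E_i$ is itself ordinary.

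All rows and reports used in the pass are those of $(E_1^*,\dots,E_n^*)$. This profile has a safe NE by hypothesis, so the mediator finds one, say $\pi$. Each undisclosed player replies $\mathsf{OK}$, as $E_i^*$ does. The true preorder of that player therefore accepts $p_i(\pi)$, by (b) or by the ordinary rule. Each disclosed player accepts $p_i(\pi)$ because twins accept the same safe proposals. So $\pi$ is an NE for the true profile.

*Privacy.* A decoy has the same replies as its twin. Given an ordinary $E$ and a query sequence, let $s$ list the replies of $E$, padded if necessary. Choose $K$ of size $n+3$ containing $x_i$, $y_i$, and the outcomes of the at most $n+1$ proposals.

For the twins with parameters $(s,K)$, condition (a) always holds, with $E$ as the witness. The twin with discrete $R$ has empty rows on $K$, so it accepts each of these proposals. The other twin accepts the safe ones. Thus (b) holds too, and both twins give the replies of $E$. $\blacksquare$

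### C. Lower-Bound Proofs

**Proof of Theorem 3.**

*Preferences.* Write $Q=\{y,x,w,c,\bot\}\cup A\cup B$ as a disjoint union, with $|A|$ and $|B|$ differing by at most one. Put $h=\lfloor\log_2m\rfloor$, and choose $\lfloor|A|/h\rfloor$ disjoint *blocks* $J\subseteq A$ of size $h$. Let
$$P=\binom{h}{\lfloor h/2\rfloor}\ge\frac{2^h}{h+1},$$
and list the $\lfloor h/2\rfloor$-element subsets of each block $J$ as $S_J(t)$, for $t\in\mathbb Z_P$.

Let $Z$ be the additive group of functions from pairs $(b,J)$, with $b\in B$, to $\mathbb Z_P$. Its order is
$$g=P^{|B|\lfloor|A|/h\rfloor}=2^{m^2/4-o(m^2)}.$$
For $z\in Z$, let $E^z$ be the partial order in which
$$y\succ x\succ w\succ q\succ c\succ\bot\qquad\text{for all }q\in A\cup B,$$
and the only comparisons within $A\cup B$ are $a\succ b$ for $a\in S_J(z(b,J))$. Distinct elements of $Z$ give distinct orders.

*Game.* A *check* is a tuple $\theta=(b,J,t_1,\dots,t_n)$ with $t_1+\dots+t_n\ne0$ in $\mathbb Z_P$. There are at most $m^{n+2}$ checks. In the table, $1\le i\le n$ and $a\in A$.

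| Vertex | Owner | Label | Successors |
|---|---|---|---|
| $v_0$ | 1 | $\bot$ | $o$ and all $u_{\theta,0}$ |
| $o$ | 2 | $c$ | $p$ |
| $u_{\theta,0}$ | 2 | $\bot$ | $u_{\theta,1}$ |
| $u_{\theta,i}$ | $i$ | $\bot$ | $u_{\theta,i+1}$, and $s_{i,a}$ for $a\in J\setminus S_J(t_i)$ |
| $u_{\theta,n+1}$ | 1 | $b$ | none |
| $s_{i,a}$ | a player other than $i$ | $a$ | $p$ |
| $p$ | 1 | $w$ | $p',e_2,\dots,e_n$ |
| $p'$ | 2 | $w$ | $e_1$ |
| $e_i$ | $i$ | $x$ | $e_0$ |
| $e_0$ | 1 | $y$ | none |

The game is acyclic and has polynomial size. We use Proposition 1 and (1) to decide feasibility.

*Claim 1. The profile $(E^{z_1},\dots,E^{z_n})$ is feasible if and only if $z_1+\dots+z_n\neq0$.*

Suppose the sum is nonzero at $(b,J)$, and take the check $\theta$ with $t_i=z_i(b,J)$. Let $\pi$ follow $v_0,u_{\theta,0},\dots,u_{\theta,n+1}$ and terminate at every other vertex. Then
$$D_i(\pi)\subseteq\{\bot,c,b\}\cup\big(J\setminus S_J(t_i)\big).$$
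This set contains nothing that player $i$ strictly prefers to $b$. So $\pi$ is an NE, and it is safe because $b\ne y$.

Conversely, consider the outcome of a safe NE.

- It is not $\bot$, since player 1 would gain by moving from $v_0$ to $o$.
- It is not in $A\cup\{c\}$, since the owner of the last vertex would gain by moving to $p$.
- It is not $w$, since the play would pass through $p$, where player 1 would gain by moving to $e_2$.
- It is not $x$, since the owner of the last vertex would gain by moving to $e_0$.
- It is not $y$, since the play would pass through some $e_i$, making the NE unsafe by (1).

So the play ends at $u_{\theta,n+1}$ for some check $\theta=(b,J,t_1,\dots,t_n)$. If there were an element $a\in S_J(z_i(b,J))\setminus S_J(t_i)$, player $i$ could move to $s_{i,a}$. The outcome would then be $a$, $w$, $x$ or $y$, all of which player $i$ strictly prefers to $b$. Hence $S_J(z_i(b,J))\subseteq S_J(t_i)$. These sets have equal size, so $z_i(b,J)=t_i$ for all $i$, and the sum is nonzero.

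*Claim 2. If some player $j$ has $x\succ y$, and all other players have $y\succ x\succ w$, then the profile is feasible.*

Extend each strict preference to a linear order. An NE for the extensions is an NE for the original profile. We first construct an NE of the subgame at $p$, in which the owners of $e_1,\dots,e_n$ all terminate.

- If $j\ge2$, player 1 moves from $p$ to $e_j$, and player 2 terminates at $p'$. The outcome is $x$. Player 1 can obtain only $w$ or $x$, and player $j$ only $x$ or $y$. Nobody else can affect the play.
- If $j=1$ and player 1 prefers $w$ to $x$, player 1 terminates at $p$. This is the best outcome of the subgame for player 1, and nobody else can affect the play.
- If $j=1$ and player 1 prefers $x$ to $w$, the play is $p,p',e_1$. Its outcome $x$ is the best in the subgame for player 1. Player 2 can obtain only $w$ or $x$, and nobody else can affect the play.

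The subgame is entered only through $p$. Treat $p$ as a leaf carrying the outcome just constructed, and apply backward induction to the remaining vertices. This gives an NE of the whole game. No remaining vertex is labeled $y$, so its outcome is not $y$, and it is safe.

*Counting.* Take a private protocol with loss $\beta$, and sets $\mathcal B_i$ as in Definition 3. Call a tuple $(z_1,\dots,z_n)$ *clean* if it has sum zero and $E^{z_i}\notin\mathcal B_i$ for all $i$. At least $g^{n-1}-n\beta g^{n-2}$ tuples are clean. By Claim 1, the protocol returns no NE on the rectangle of a clean tuple.

Distinct clean tuples $z$ and $z'$ have distinct rectangles. Otherwise, choose $i$ with $z_i\ne z_i'$, and replace $z_i$ by $z_i'$ in $z$. The new profile lies in the same rectangle and avoids all the sets $\mathcal B_j$. It is feasible by Claim 1, so the protocol must return an NE on it, a contradiction.

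The rectangle of a clean tuple also meets $\mathcal B_1\times\dots\times\mathcal B_n$. Indeed, by privacy its $j$th factor contains some $E_j'\in\mathfrak U_{xy}$. Replacing $E^{z_j}$ by $E_j'$ gives a profile in the same rectangle, which is feasible by Claim 2. The protocol returns no NE on it, and its other coordinates avoid their sets $\mathcal B_i$. So $E_j'\in\mathcal B_j$. This holds for every $j$, and $(E_1',\dots,E_n')$ is the required point.

Distinct rectangles are disjoint, so
$$g^{n-1}-n\beta g^{n-2}\le\beta^n .$$
Either $\beta\ge g/(2n)$, or $\beta^n\ge g^{n-1}/2$. In both cases,
$$\beta\ge\frac{g^{1-1/n}}{2n}=N^{1-1/n-o(1)}.\qquad\blacksquare$$

**Proof of Proposition 2.** For part 1, let player 1 own every vertex, and give the initial vertex an edge to one sink for each outcome. Let $q$ be the first queried outcome. The region that player 1 would send contains the sink labeled $b$ exactly when $b\notin q^\uparrow_{E_1}$. It therefore determines this row.

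Let $E_1$ be arbitrary on $Q\setminus\{x,y,q\}$. Let it have no nontrivial relation involving $x$, $y$ or $q$, except for $y\succ q$ when $q\ne y$. The row of $q$ is empty if $q=y$, and is $\{y\}$ otherwise. Either value rules out $x\succ y$, so privacy forces player 1 to stop.

However, some outcome other than $y$ is maximal for $E_1$. Moving to its sink is a safe NE for every $E_2$. So either $\mathcal B_2$ contains all preorders, or $\mathcal B_1$ contains all these $E_1$. The loss is thus at least the number of preorders on $m-3$ outcomes, which is $N^{1-o(1)}$ by [11].

For part 2, the row of $y$ determines the secret, so upper-closure privacy stops whenever $y$ is queried. The protocol certifies nonexistence only after querying every outcome, and hence never does so. In the game with one vertex labeled $y$, every profile is feasible by (1). The protocol can return an NE there only after querying $y$, so its loss is $N$. $\blacksquare$
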